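# Maximum flow under delay constraints with few connections per link

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum flow problem under on-off delay constraints, each connection has a fixed path and must meet an end to end delay bound whenever it carries flow. We ask how much flow is lost if each link may serve at most $K$ active connections.

When the network is a path, we prove that a fraction $K/(K+1)$ of the optimum can always be kept, for all nondecreasing delay functions, delay bounds and capacities. This fraction is best possible. The result is a corrected form of a conjecture of Bonami, Mazauric and Vaxès, which is false as stated for $K\ge3$. For proportional delays with a common bound and no capacities, the worst ratio on a path improves to $1+\Theta(1/K^2)$. With capacities, the worst ratio over the subdivisions of any connected network is $1+\Theta(b/K)$, where $b$ is the number of its unbranched segments.

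We deduce a Polynomial Time Approximation Scheme on paths, under mild computability assumptions. We finally prove that the problem on paths is strongly NP-hard and has no fully polynomial scheme unless P = NP, even with proportional delays, unit capacities and a common bound.

**Keywords:** Maximum flow, on-off delay constraints, sparse flows, interval graphs, KKM theorem, approximation scheme, NP-hardness.

## 1 Introduction

The delay of a link grows with its load, and a network operator has to guarantee an end to end delay to every connection it serves. A connection that is not served imposes no constraint, so the feasible set is not convex. Ben-Ameur and Ouorou [3] proved that routing under such constraints is NP-complete. The concurrent flow version with queueing delays was recently shown to be strongly NP-hard in general networks [2]. Related work considers the minimization of the maximum delay [5] and throughput maximization with constant link delays [12].

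Bonami, Mazauric and Vaxès [4] studied the maximization of the total flow under proportional delays. On a path, with a common delay bound and no capacities, they showed that edge-disjoint connections can carry half of the optimum. They conjectured a ratio $(K+1)/K$ for a generalization that uses disjoint groups of $K$ connections. Their approximation scheme for paths needs, among other things, a bound on the number of connections of the *instance* that share a link. They asked whether a ratio below 2 is possible without that bound, and what the complexity on paths is.

In this paper, we put the bound on the *solution* instead. How much flow is lost if at most $K$ connections may be active on each link? The question also has a practical meaning, since a link with $K$ queues or channels can keep at most $K$ connections apart.

Other ways of making a flow sparse are well studied. One can bound the number of paths per commodity [1], or the number of outgoing arcs used at each node of a single-sink flow [7]. We know of no result on the present question beyond the case $K=1$ of [4].

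We define the problem in Section 1.1. Sections 1.2 and 1.3 contain two examples and two simple lemmas, and Section 1.4 lists our results.

### 1.1 Problem formulation and model

Let $G=(V,E)$ be a connected undirected graph. Let $P_1,\dots,P_m$ be simple paths of $G$, one per connection, viewed as nonempty sets of edges. A *flow* is a vector $x\in\mathbb R_{\ge0}^m$. Its *value* is $|x|=\sum_i x_i$, and the *load* of an edge $e$ is $x(e)=\sum_{i:e\in P_i}x_i$. The path $P_i$ is *active* if $x_i>0$. We denote by $\chi(x)$ the maximum number of active paths that share an edge.

Each edge has a capacity $c_e\in(0,\infty]$ and a nondecreasing delay function $\tau_e:[0,\infty)\to[0,\infty]$. Each connection has a finite delay bound $\lambda_i$. A flow is *admissible* if

$$
\begin{cases}
x(e)\le c_e & \text{for all } e\in E,\\
\sum_{e\in P_i}\tau_e(x(e))\le\lambda_i & \text{for all } i \text{ such that } x_i>0 .
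\end{cases}
$$

The Maximum Flow under Delay Constraint problem asks for an admissible flow of maximum value. As in [4], connections have neither weights nor prescribed demands. Let $\mathrm{OPT}$ be the supremum of the values of admissible flows, which we assume positive and finite. For an integer $K\ge1$, let $\mathrm{OPT}_K$ be the same supremum over admissible flows with $\chi(x)\le K$.

Delays are *proportional* if $\tau_e(t)=\alpha_e t$ with $\alpha_e>0$. The *basic model*, which is the main model of [4], has proportional delays, no capacities, and $\lambda_i=1$ for all $i$.

### 1.2 Examples

The *staircase* of size $N$ is the path with edges $e_1,\dots,e_{2N-1}$, together with the connections $P_i=\{e_i,\dots,e_{i+N-1}\}$ for $i=1,\dots,N$. All of them contain $e_N$.

Take $N=5$, capacities $1,2,3,4,5,4,3,2,1$, and large delay bounds. The flow $(1,1,1,1,1)$ is optimal. Keeping two of its connections leaves a value of 2, whereas the admissible flow $(0,2,0,2,0)$ has value 4. A good sparse solution thus moves flow between connections.

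Our second example concerns the conjecture of [4, Section 3], which is stated for the basic model on a path. It allows solutions whose active paths split into sets of at most $K$ pairwise intersecting paths, with paths from different sets edge-disjoint. It predicts that the best such solution is a $(K+1)/K$-approximation.

Take five edges with coefficients $1,\delta,1,\delta,1$, and the paths $\{e_1,e_2\}$, $\{e_2,e_3,e_4\}$ and $\{e_4,e_5\}$. Sending $1/(1+4\delta)$ on each path is admissible. An allowed solution uses at most two of the paths, and each carries at most 1. The ratio tends to $3/2$ as $\delta\to0$, so the conjecture fails for every $K\ge3$.

The allowed solutions satisfy $\chi(x)\le K$. We will see that the predicted ratio is correct once this is the only requirement.

### 1.3 Preliminaries

We write $y\preceq x$ if every path active in $y$ is active in $x$ and $y(e)\le x(e)$ for all $e\in E$. Since delay functions are nondecreasing, *if $x$ is admissible and $y\preceq x$, then $y$ is admissible.*

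A flow is *proper* if no active path is contained in another active path. The next lemma is the exchange argument of [4, Lemma 1]. We apply it only to active paths, so that it remains valid with individual delay bounds.

**Lemma 1** *For every flow $x$, there is a proper flow $x'\preceq x$ with $|x'|=|x|$.*

**Proof.** While there are distinct $i,j$ with $x_i,x_j>0$ and $P_i\subseteq P_j$, move all the flow of $P_j$ to $P_i$. No load increases, and the number of active paths decreases. □

When $G$ is a path, the active paths of a proper flow can be numbered so that their left ends and their right ends both increase strictly. We call such a family *ordered*. In an ordered family, the paths that contain a given edge have consecutive indices. Moreover,

$$
\text{if } i\le j\le i' \text{ and } P_i\cap P_{i'}\neq\emptyset,\text{ then } P_j\subseteq P_i\cup P_{i'}. \tag{1}
$$

**Lemma 2** *In an ordered family, let $i_0\le j_1\le i_1\le\dots\le j_K\le i_K$ with $P_{i_0}\cap P_{i_K}\neq\emptyset$. Then, for every edge $e$,*
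$$|\{k\in\{1,\dots,K\}: e\in P_{j_k}\}|\le|\{k\in\{0,\dots,K\}: e\in P_{i_k}\}|.$$

**Proof.** Suppose that the left side is not zero. By (1), $e\in P_{i_0}$ or $e\in P_{i_K}$. In the first case, $e\in P_{j_k}$ implies $e\in P_{i_{k-1}}$. In the second case, $e\in P_{j_k}$ implies $e\in P_{i_k}$. □

### 1.4 Contributions

- In Section 2, we prove our main result: when $G$ is a path, $\mathrm{OPT}\le\frac{K+1}{K}\mathrm{OPT}_K$. It holds for all nondecreasing delay functions, delay bounds and capacities, and the constant is optimal for every $K$. The case $K=1$ of the basic model is the ratio 2 of [4, Lemma 3].

- In Section 3, we show that the worst ratio $\mathrm{OPT}/\mathrm{OPT}_K$ on paths is $1+\Theta(1/K^2)$ in the basic model.

- In Section 4, we return to the general model and allow any connected graph. The worst ratio over its subdivisions lies between $1+b/(12K)$ and $1+30b/K$, where $b$ is the least number of unbranched segments that partition its edges.

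- In Section 5, we give a Polynomial Time Approximation Scheme on paths, for delay functions that can be evaluated efficiently and optima of polynomial bit size. It needs no bound on the number of connections that share a link, and so answers the approximation question of [4].

- In Section 6, we prove that the problem is strongly NP-hard on paths, with proportional delays, unit capacities and a common bound. We also exclude a fully polynomial scheme unless P = NP. The reduction from Partition in [4] needs a tree, capacities and individual bounds.

## 2 Tight ratio $(K+1)/K$ when $G$ is a path

In this section, we show that every flow on a path can be made sparse without increasing any load (Theorem 1), and that the loss is optimal (Lemma 4).

Lemma 2 lets us trade $K+1$ intersecting paths for $K$ paths lying between them. The difficulty is to split the *whole* flow into such groups so that one sparse family serves all the groups at once. We do this in Lemma 3.

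Its proof uses the KKM theorem [11]. Let $\Delta$ be the simplex $\{z\in\mathbb R^m_{\ge0}:|z|=1\}$, and let $C_1,\dots,C_m\subseteq\Delta$ be closed. If every $z\in\Delta$ belongs to some $C_i$ with $z_i>0$, then the sets $C_i$ have a common point. Topological methods for interval problems go back to Tardos [16] and Kaiser [10]; see the survey [15]. We choose the sparse family by systematic sampling [14].

**Definition 1** *Let $S$ be a set of indices of an ordered family. An $S$-group is a sequence $(i_0,\dots,i_K)$ such that $P_{i_0}\cap P_{i_K}\ne\emptyset$ and there are $j_1,\dots,j_K\in S$ with $i_0\le j_1\le i_1\le\dots\le j_K\le i_K$. Its vector is $\mathbf 1_{i_0}+\dots+\mathbf 1_{i_K}$, where $\mathbf 1_i$ is the $i$-th unit vector. Indices may be repeated.*

**Lemma 3** *Let $P_1,\dots,P_m$ be an ordered family and let $x\in\Delta$. There is a set $S\subseteq\{1,\dots,m\}$ such that no edge belongs to more than $K$ of the paths $P_j$, $j\in S$, and $x$ is a nonnegative combination of vectors of $S$-groups.*

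**Proof.** We ignore the edges that belong to no path. Let $n$ be the number of remaining edges and let $\varepsilon=1/(n+1)$. For $z\in\Delta$, set
$$\bar z=\frac{K+\varepsilon}{\max_e z(e)}\,z .$$
We lay the coordinates of $\bar z$ along the real line, as the half-open intervals
$$J_i=[\bar z_1+\dots+\bar z_{i-1},\ \bar z_1+\dots+\bar z_i).$$
For $t\in J_i$, write $i(t)=i$.

The paths that contain an edge $e$ are consecutive. The union of their intervals $J_i$ is therefore an interval $U_e=[u_e,u_e+\bar z(e))$. Let
$$A_e=\{t: t\in U_e\text{ and }t+K\in U_e\}=[u_e,\ u_e+\bar z(e)-K),$$
which is empty when $\bar z(e)\le K$. Every $A_e$ has length at most $\varepsilon$, and at least one has length $\varepsilon$. Define
$$
\sigma(z)=\sum_e\int_{A_e}\big(\mathbf 1_{i(t)}+\mathbf 1_{i(t+1)}+\dots+\mathbf 1_{i(t+K)}\big)\,dt. \tag{2}
$$

We first find $z$ such that $\sigma(z)$ is proportional to $x$. The coordinate $\sigma_i(z)$ is the sum, over all $e$ and $k=0,\dots,K$, of the lengths of $(A_e+k)\cap J_i$. It is thus continuous in $z$, and it vanishes when $z_i=0$. Also $|\sigma(z)|\ge(K+1)\varepsilon$. Hence $\varphi=\sigma/|\sigma|$ is a continuous map from $\Delta$ to $\Delta$.

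Let $C_i=\{z:\varphi_i(z)\ge x_i\}$. For every $z\in\Delta$,
$$\sum_{i:z_i>0}\varphi_i(z)=1\ge\sum_{i:z_i>0}x_i ,$$
so $z\in C_i$ for some $i$ with $z_i>0$. By the KKM theorem, there is $z$ with $\varphi_i(z)\ge x_i$ for all $i$. Both vectors have sum 1, so $\varphi(z)=x$. We fix this $z$.

We now choose $S$. The sets $A_e$ have total length at most $n\varepsilon<1$. There is thus a real $\theta$ such that no point of $\theta+\mathbb Z$ lies in any $A_e$. Call the points of $\theta+\mathbb Z$ *marks*, and let $S$ be the set of indices $j$ such that $J_j$ contains a mark.

If an edge $e$ belonged to $K+1$ paths indexed by $S$, then $U_e$ would contain $K+1$ marks. The first of them would lie in $A_e$, which is impossible.

Finally, let $t\in A_e$. The paths $P_{i(t)}$ and $P_{i(t+K)}$ both contain $e$. Each of the intervals $[t+k-1,t+k]$, $k=1,\dots,K$, contains a mark, and $i(\cdot)$ is nondecreasing. Thus $(i(t),\dots,i(t+K))$ is an $S$-group. The integrands in (2) are step functions, so (2) writes $x=\sigma(z)/|\sigma(z)|$ as a finite nonnegative combination of vectors of $S$-groups. □

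**Theorem 1** *Let $G$ be a path and let $K\ge1$. For every flow $x$, there is a proper flow $y\preceq x$ with $\chi(y)\le K$ and $|y|=\frac{K}{K+1}|x|$. In particular, $\mathrm{OPT}\le\frac{K+1}{K}\mathrm{OPT}_K$.*

**Proof.** By Lemma 1 and scaling, we may assume that $x$ is proper and that $|x|=1$. Apply Lemma 3 to its active paths. In the resulting combination, replace each vector $\mathbf 1_{i_0}+\dots+\mathbf 1_{i_K}$ by the vector $\mathbf 1_{j_1}+\dots+\mathbf 1_{j_K}$ given by Definition 1, with the same coefficient. Let $y$ be the new flow.

It is supported on $S$, so it is proper and $\chi(y)\le K$. Its value is $K/(K+1)$. By Lemma 2, no load has increased. □

**Lemma 4** *For every $K$, the ratio $\mathrm{OPT}/\mathrm{OPT}_K$ can be arbitrarily close to $(K+1)/K$ on a path with capacities, proportional delays and a common delay bound.*

**Proof.** Take the staircase of size $N>K$ with $c_{e_h}=\min(h,2N-h)$, $\alpha_e=1$ and $\lambda_i=N^2$. The all-one flow is admissible and has value $N$.

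Let $y$ be admissible with $\chi(y)\le K$. It has at most $K$ active paths, so its inactive indices form at most $K+1$ runs. Some run $p+1,\dots,q-1$, with $0\le p<q\le N+1$, has length at least $(N-K)/(K+1)$.

The paths of index at most $p$ all contain $e_p$, and so carry at most $p$. Those of index at least $q$ all contain $e_{q+N-1}$, and so carry at most $N-q+1$. Hence
$$|y|\le N-(q-p-1)\le \frac{K(N+1)}{K+1}.$$
It remains to let $N\to\infty$. □

Theorem 1 also gives a Helly-type statement that does not mention flows.

**Corollary 1** *Consider a finite family of subpaths of a path whose edges have nonnegative costs. Suppose that every subfamily in which no edge is used more than $K$ times can be hit by a set of edges of cost at most $C$. Then the whole family can be hit at cost at most $\frac{K+1}{K}C$.*

**Proof.** Regard the costs as capacities. Interval matrices are totally unimodular, so the least cost of a hitting set equals the value of a maximum flow $x$. The flow $y$ of Theorem 1 respects the capacities, and its active paths can be hit at cost at most $C$. Hence $|y|\le C$. □

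## 3 Better ratio in the basic model

The instances of Lemma 4 rely on capacities. In this section, we prove that the loss in the basic model is quadratically smaller (Theorem 2).

Let $d_i(y)=\sum_{e\in P_i}\alpha_e y(e)$ be the delay of $P_i$, and let
$$\mathcal E(y)=\sum_e\alpha_e y(e)^2=\sum_i y_i\,d_i(y)$$
be the total delay. If $y$ is admissible, then $\mathcal E(y)\le|y|$. The following converse is a form of the classical fact that, for proportional delays, a flow of minimum total delay is an equilibrium [6, 5].

**Lemma 5** *In the basic model, for every flow $y\neq0$ there is an admissible flow of value at least $|y|^2/\mathcal E(y)$ that uses only active paths of $y$.*

**Proof.** Let $u$ minimize $\mathcal E$ among the flows of value 1 that use only active paths of $y$. Since $\partial\mathcal E/\partial u_i=2d_i(u)$, all active paths of $u$ have the same delay. This delay equals $\sum_iu_id_i(u)=\mathcal E(u)$. Thus $u/\mathcal E(u)$ is admissible, and $\mathcal E(u)\le\mathcal E(y)/|y|^2$. □

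**Theorem 2** *Consider the basic model on a path, and let $K\ge2$. Every instance satisfies*
$$\mathrm{OPT}\le\Big(1+\frac{\pi^2}{2\lfloor K/2\rfloor^2}\Big)\mathrm{OPT}_K ,$$
*and some instance satisfies $\mathrm{OPT}\ge\big(1+\frac1{8K^2}\big)\mathrm{OPT}_K$.*

**Proof.** *Upper bound.* Let $k=\lfloor K/2\rfloor$. Let $x\ne0$ be admissible and, by Lemma 1, proper. We partition its ordered active paths into blocks. Once $j-1$ blocks are formed, let $g_j$ be the last edge of the first remaining path. Block $j$ consists of the remaining paths that contain $g_j$.

The paths of block $j$ lie strictly between $g_{j-1}$ and $g_{j+1}$, when these edges exist. Each edge therefore meets at most two blocks. Within a block, the paths that contain a given edge form a prefix or a suffix.

Consider a block $B$ of total flow $M_B$. Lay the flows of its paths in order along $[0,M_B)$, and set
$$q_h=M_B\sin^2\frac{\pi h}{2k},\qquad h=0,\dots,k.$$
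In each interval $[q_h,q_{h+1})$, choose a uniform random point, and give $q_{h+1}-q_h$ units of flow to the path that owns this point. All choices, in all blocks, are independent. The resulting flow $y$ satisfies $|y|=|x|$, $\mathbb E y=x$ and $\chi(y)\le2k\le K$.

Suppose that the paths of $B$ that contain $e$ form a prefix of total flow $F\in[q_h,q_{h+1}]$. The contribution of $B$ to $y(e)$ has variance
$$(F-q_h)(q_{h+1}-F)\le(\sqrt{q_{h+1}}-\sqrt{q_h})^2F\le\frac{\pi^2}{4k^2}\,M_B\,x(e).$$
The first inequality is equivalent to $(F-\sqrt{q_hq_{h+1}})^2\ge0$. The same bound holds for a suffix, because $M_B-q_h=q_{k-h}$.

By (1), the edges used by $B$ are covered by its first and last paths, each of delay at most 1. The sum of $\alpha_ex(e)$ over these edges is thus at most 2. Therefore
$$\mathbb E\,\mathcal E(y)=\mathcal E(x)+\sum_e\alpha_e\operatorname{Var}y(e)\le|x|+\frac{\pi^2}{2k^2}\sum_BM_B=\Big(1+\frac{\pi^2}{2k^2}\Big)|x| .$$
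We conclude by applying Lemma 5 to an outcome $y$ for which $\mathcal E(y)$ is at most its expectation.

*Lower bound.* Take the staircase of size $N=2K$ with $\alpha_{e_h}=1/\min(h,2N-h)$. The flow $x_i=1/N$ gives delay $1/N$ to every edge. It is admissible, so $\mathrm{OPT}\ge1$.

Let $y\neq0$ be admissible with at most $K$ active paths. For $h=0,\dots,N$, let $Y_h=(y_1+\dots+y_h)/|y|$ and $D_h=Y_h-h/N$. Then $D_0=D_N=0$ and
$$
\frac1{|y|}\ge\frac{\mathcal E(y)}{|y|^2}
=\frac1N+\sum_{h=1}^{N-1}\Big(\frac{Y_h^2}{h}+\frac{(1-Y_h)^2}{N-h}\Big)
=1+\sum_{h=1}^{N-1}\frac{N D_h^2}{h(N-h)}
\ge1+\frac4N\sum_{h=0}^ND_h^2 .
$$
If $P_h$ is inactive, then $D_{h-1}-D_h=1/N$, and so $D_{h-1}^2+D_h^2\ge1/(2N^2)$. At least $K$ paths are inactive, hence $\sum_hD_h^2\ge K/(4N^2)$. We get $1/|y|\ge1+K/N^3=1+1/(8K^2)$. □

## 4 Tight order of the ratio for all networks

We now return to the general model and determine, up to absolute constants, how the loss depends on the shape of the network (Theorem 3).

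**Definition 2** *A thread of $G$ is a path whose internal nodes have degree 2 in $G$. Let $b(G)$ be the minimum number of threads that partition $E$.*

We have $b=1$ for a path, $b=2$ for a cycle, and $b\le2\ell-3$ for a tree with $\ell$ leaves. Subdividing an edge does not increase $b$.

Fix a partition into $b=b(G)$ threads. A connection is *local* if it lies in one thread, and *global* otherwise. Theorem 1 handles the local connections. For the global ones, we use the linear grouping technique from bin packing [8].

**Lemma 6** *Let $x$ be a flow whose active paths are all global, and let $k\ge1$. There is $y\preceq x$ with at most $4b(k+1)+b$ active paths and $|y|\ge\frac k{k+1}|x|$.*

**Proof.** Assume $x\neq0$. Cut each active path at those of its internal nodes that are ends of threads. The middle pieces are whole threads. The first and last pieces, called *tails*, are initial segments of threads, starting at the node where the cut was made. A *port* is a thread together with one of its two ends. Each tail thus belongs to one of the $2b$ ports, and the tails of a port are nested.

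Let $\delta=|x|/(2b(k+1))$. In each port, sort the tails by nonincreasing length. Divide their flow, in this order, into batches of size $\delta$, the last batch being possibly smaller. We split connections into finitely many copies where necessary, so that each tail lies in one batch. The copies are merged again at the end.

Discard every copy that has a tail in the first batch of a port. The remaining flow $x'$ satisfies $|x'|\ge|x|-2b\delta=\frac k{k+1}|x|$. Consider the nonnegative flows on the remaining copies that agree with $x'$ on the following quantities:

- the total flow in each batch that is not the first of its port;
- for each thread, the total flow that uses it as a middle piece.

There are at most $2|x|/\delta+b=4b(k+1)+b$ equations, and $x'$ is a solution. A basic solution $y$ has at most that many nonzero coordinates. Every remaining copy lies in exactly two of the listed batches, so $|y|=|x'|$.

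The load of an edge $e$ comes from middle pieces and from the tails of two ports. The part due to middle pieces is no larger in $y$ than in $x$. Suppose that the tails of a port put a load $\mu>0$ on $e$ in $x$. These tails are the longest of the port, so they lie in its first $\lceil\mu/\delta\rceil$ batches. In $y$, the first batch is empty and each other batch carries at most $\delta$. These tails therefore carry at most $(\lceil\mu/\delta\rceil-1)\delta\le\mu$. Hence $y\preceq x$. □

**Theorem 3** *Let $G$ be a connected graph with at least one edge, let $b=b(G)$, and let $K\ge1$.*

*(a) Every instance on $G$, or on a subdivision of $G$, satisfies $\mathrm{OPT}\le(1+30b/K)\,\mathrm{OPT}_K$.*

*(b) Some instance on a subdivision of $G$, with capacities, proportional delays and a common bound, satisfies $\mathrm{OPT}\ge(1+b/(12K))\,\mathrm{OPT}_K$.*

**Proof.** (a) It suffices to treat $G$ itself. Let $x$ be admissible and let $k\ge1$. Apply Theorem 1, with parameter $k$, to the local flow of each thread, and let $y'$ be the sum of the results. Apply Lemma 6 to the global flow to obtain $y''$. Then $y'+y''\preceq x$ and
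$$|y'+y''|\ge\tfrac k{k+1}|x|,\qquad \chi(y'+y'')\le k+4b(k+1)+b\le5b(k+1).$$

If $K\ge10b$, take $k=\lfloor K/(5b)\rfloor-1$. Then $K<5b(k+2)\le15bk$, so the ratio is at most $1+15b/K$.

If $K<10b$, take $k=1$. Then $|y'|\le\mathrm{OPT}_K$. The flow $y''$ has at most $9b$ active paths, and keeping its $K$ largest coordinates shows that $|y''|\le(10b/K)\mathrm{OPT}_K$. Hence
$$|x|\le(2+20b/K)\mathrm{OPT}_K\le(1+30b/K)\mathrm{OPT}_K.$$

(b) Choose a spanning tree of $G$. Replace each of the $\gamma$ other edges $uv$ by two pendant edges, one at $u$ and one at $v$. We obtain a tree $T$ with $\ell\ge\max(2,2\gamma)$ leaves, in which the nodes of $G$ keep their degrees. The maximal threads of $T$, without the new edges, together with the $\gamma$ replaced edges, partition $E$ into threads of $G$. Thus $b\le2\ell-3+\gamma<3p$, where $p=\ell-1$.

For every $N$, some subdivision of $G$ contains a subdivision of $T$ whose leaves are the ends of edge-disjoint threads $L_0,\dots,L_p$ with $N$ edges each. Number the edges of $L_0$ from 1 to $N$ starting at its leaf. Number those of every other $L_j$ from 1 to $N$ towards its leaf.

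For $1\le j\le p$ and $1\le i\le N$, let $P_{j,i}$ be the path of this tree from edge $i$ of $L_0$ to edge $i$ of $L_j$, both included. Edge $h$ of $L_0$ has capacity $ph$, edge $h$ of $L_j$ has capacity $N-h+1$, and the other edges are uncapacitated. With $\alpha_e=1$ and a large common delay bound, the all-one flow is admissible. Hence $\mathrm{OPT}\ge pN$.

Let $y$ be admissible with $\chi(y)\le K$, and let $k_j$ be the number of its active paths ending in $L_j$. All paths contain edge $N$ of $L_0$, so $\sum_jk_j\le K$. For $h=0,\dots,N$, let $n_j(h)$ be the least $i>h$ such that $P_{j,i}$ is active, or $N+1$ if there is none. The capacities of edge $h$ of $L_0$ and of edge $n_j(h)$ of each $L_j$ give
$$|y|\le ph+\sum_j\big(N+1-n_j(h)\big)=p(N+1)-\sum_j\big(n_j(h)-h\big).$$

The active indices of $L_j$ cut $[0,N+1]$ into $k_j+1$ gaps. A gap of length $g$ contributes $g(g+1)/2$ to $\sum_h(n_j(h)-h)$, so this sum is at least $(N+1)^2/(2(k_j+1))$. We average over $h$ and use $\sum_j1/(k_j+1)\ge p^2/(K+p)$ to get
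$$|y|\le p(N+1)\frac{2K+p}{2K+2p}.$$

If $p\le2K$, the resulting lower bound on the ratio tends to $1+p/(2K+p)\ge1+p/(4K)$ as $N\to\infty$. If $p>2K$, we use instead that each path carries at most $N$, so the ratio is at least $p/K\ge1+p/(4K)$. Since $p>b/3$, a large $N$ proves (b). □

## 5 Polynomial Time Approximation Scheme when $G$ is a path

The proof of Theorem 1 is not algorithmic, but for fixed $K$ the flow that it provides can be searched for. We use rounding and dynamic programming, in the spirit of [4, Section 4].

Capacities and delay bounds are rational, and we make two assumptions.

- The functions $\tau_e$ can be evaluated exactly at rational points in polynomial time.
- We know an integer $L$, polynomial in the input size, such that $2^{-L}\le\mathrm{OPT}\le2^L$.

Both hold for proportional delays and for the queueing delays $1/(c_e-t)$, with rational data.

**Theorem 4** *Under these assumptions, when $G$ is a path, for every rational $\varepsilon\in(0,1/2)$ one can compute an admissible flow of value at least $(1-2\varepsilon)\mathrm{OPT}$ in time $(m/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

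**Proof.** Let $K=\lceil1/\varepsilon\rceil$. By trying all powers of two between $2^{-L}$ and $2^L$, we may assume that we know $B$ with $B\le\mathrm{OPT}<2B$. Let $X$ be the set of positive multiples of $\varepsilon B/m$ that are at most $2B$, so that $|X|\le2m/\varepsilon$.

Apply Theorem 1 to an admissible flow, and round every coordinate down to $X\cup\{0\}$. The rounding preserves admissibility and loses at most $\varepsilon B$. Consequently, the best admissible proper flow with $\chi\le K$ and coordinates in $X\cup\{0\}$ has value at least $(\frac K{K+1}-\varepsilon)\mathrm{OPT}\ge(1-2\varepsilon)\mathrm{OPT}$.

Such a flow is a sequence of pairs (path, amount in $X$) in which the paths are ordered and the $j$-th path is disjoint from the $(j+K)$-th for all $j$. The $j$-th path then meets only paths at positions $j-K+1,\dots,j+K-1$. These terms determine the loads of all its edges, and hence its delay and capacity constraints.

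We build the sequence from left to right, keeping its last $2K$ terms as the state, or all its terms if there are fewer. When we append a term, we check three conditions:

1. its path comes after the previous one in the order;
2. its path is disjoint from the path $K$ positions earlier, if there is one;
3. the constraints of that earlier path are satisfied.

When the sequence ends, we check the constraints of its last $K$ terms. The transitions form an acyclic digraph with $(m|X|)^{O(K)}$ states. We weight each transition by the amount appended and compute a longest path. □

## 6 Hardness result for paths

In this section, we show that Theorem 4 cannot be improved to a fully polynomial scheme unless P = NP. As in [4, Section 5], the reduction uses capacities.

**Theorem 5** *The Maximum Flow under Delay Constraint problem is strongly NP-hard when $G$ is a path, $\tau_e(t)=t$ and $c_e=1$ for all $e$, and all connections have the same delay bound. For these instances, there is no fully polynomial time approximation scheme unless P = NP.*

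We reduce from Independent Set [9]. Let $\Gamma$ be a graph on $\{1,\dots,n\}$ and let $2\le k\le n$. We denote by $N[i]$ the closed neighborhood of $i$ in $\Gamma$. Set
$$\eta=\frac1{20n^3},\qquad R=80n^4,\qquad T=3nR,\qquad M=24kn^3 .$$

The flow will carry a distribution on the nodes of $\Gamma$ along the network. This distribution can drift in one direction only, so we repeat all tests until it is almost stable. Such a repetition is familiar from [13].

**Network and connections.** The path $G$ is a concatenation of $T$ zones. Zone $j$ consists of the edges
$$u_{j,0},\ g_{j,1},\ u_{j,1},\ \dots,\ g_{j,n},\ u_{j,n},$$
all of capacity 1. For $0\le j\le T$ and $1\le i\le n$, connection $(j,i)$ has first edge $u_{j,i}$ and last edge $u_{j+1,i-1}$. For $j=0$ it starts at the left end of $G$, and for $j=T$ it stops at the right end. The connections $(j,1),\dots,(j,n)$ form *layer* $j$. For every flow,
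$$
x(u_{j,h})=\sum_{i\le h}x_{j,i}+\sum_{i>h}x_{j-1,i},\qquad x(g_{j,h})=x(u_{j,h})-x_{j,h}. \tag{3}
$$

**Delays.** Every edge has coefficient $\alpha_e=1$, plus an extra amount given by $nR$ *tests*. For test $r=1,\dots,nR$, let $i\in\{1,\dots,n\}$ be congruent to $r$ modulo $n$. Let $j=3r-2$ and $A=\{1,\dots,n\}\setminus N[i]$. The test adds:

- $M$ to $g_{j,h}$ for each $h\in A$ with $h>i$, and to $g_{j+1,h}$ for each $h\in A$ with $h<i$;
- $2nM$ to $u_{j,i}$, and $(2n+1-|A|)M$ to $u_{j+1,i-1}$.

The connection $(j,i)$ is called *tested*. It contains all these edges, and it is the only connection that contains both $u_{j,i}$ and $u_{j+1,i-1}$. Zones whose index is a multiple of 3 receive nothing, so no connection meets two tests.

The common delay bound is
$$\lambda=M(4n+1/k)+6n.$$
Finally, an edge with coefficient $\alpha_e$ is equivalent to $\alpha_e$ consecutive edges with coefficient 1. The instance thus has the required form, and all its numbers are polynomially bounded integers. Since $T$ and $1/\eta$ are polynomial in $n$, Theorem 5 follows from Lemma 7.

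**Lemma 7** *If $\Gamma$ has an independent set of size $k$, there is an admissible flow of value $T+1$. If there is an admissible flow of value at least $T+1-\eta$, then $\Gamma$ has an independent set of size $k$.*

**Proof.** For a vector $\xi$ and a set $U$ of nodes of $\Gamma$, we write $\xi(U)=\sum_{i\in U}\xi_i$.

Let $I$ be an independent set of size $k$. Let $\xi_i=1/k$ for $i\in I$ and $\xi_i=0$ otherwise, and set $x_{j,i}=\xi_i$ for all $j$. By (3), the edges $u_{j,h}$ have load 1 and the edges $g_{j,h}$ have load $1-\xi_h$.

A connection meets at most two zones, so the unit coefficients contribute at most $4n+2\le6n$ to its delay. The extra amounts contribute at most $3nM$ if it is not tested. For an active tested connection $(j,i)$, they contribute
$$M\big(4n+1-|A|+|A|-\xi(A)\big)=M\big(4n+\xi(N[i])\big)=M(4n+1/k).$$
Thus $x$ is admissible, and its value is $T+1$.

Conversely, let $x$ be admissible with $|x|\ge T+1-\eta$. Let $\mu_j$ be the total flow of layer $j$. The paths of a layer share an edge, so $\mu_j\le1$, and $\sum_j(1-\mu_j)\le\eta$. For $0\le j\le T$ and $0\le h\le n$, define
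$$S_{j,h}=\sum_{i\le h}x_{j,i}-\sum_{j'<j}(1-\mu_{j'})\in[-1,1].$$
Then $x_{j,h}=S_{j,h}-S_{j,h-1}$ for $h\ge1$. By (3),
$$x(u_{j,h})=1-(S_{j-1,h}-S_{j,h}).$$
The capacities therefore force $S_{j,h}$ to be nonincreasing in $j$. The sum $\sum_hS_{j,h}$ decreases in total by at most $2(n+1)\le4n$.

Divide the zones into $R$ rounds of $3n$ consecutive zones. Each round tests every node of $\Gamma$ once. In some round, from layer $j_0$ to layer $j_0+3n$, the sum decreases by at most $4n/R=\eta$. Each of its terms then also decreases by at most $\eta$. Let $\xi_h=x_{j_0,h}$. For $j_0<j\le j_0+3n$, we obtain
$$|x_{j,h}-\xi_h|\le\eta,\qquad x(u_{j,h})\ge1-\eta,\qquad x(g_{j,h})\ge1-\xi_h-2\eta .$$

Let $U=\{i:\xi_i>\eta\}$, so that $\xi(U)\ge1-(n+1)\eta$. For $i\in U$, the connection that tests $i$ in this round is active. Since $\xi(A)\le1-\xi(N[i])$, its delay is at least
$$M\big((4n+1-|A|)(1-\eta)+|A|(1-2\eta)-\xi(A)\big)\ge M\big(4n+\xi(N[i])-5n\eta\big).$$
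This delay is at most $\lambda$. Hence $\xi(N[i])\le1/k+5n\eta+6n/M$ for all $i\in U$.

Let $I$ be a maximal independent set of $\Gamma[U]$. The sets $N[i]$, $i\in I$, cover $U$. If $|I|\le k-1$, then
$$1-(n+1)\eta\le(k-1)\big(1/k+5n\eta+6n/M\big).$$
Since $k\le n$, this gives $1/k\le5n^2\eta+6n^2/M\le1/(2n)$, a contradiction. Thus $|I|\ge k$. □

## 7 Future works

We close with some questions left open by these results.

- The proof of Theorem 1 rests on the KKM theorem. Can the flow $y$ be computed in polynomial time when $K$ is part of the input?

- Theorem 3 is tight only up to constants. What is the exact worst ratio on cycles? Is the ratio at most $1+(\ell-1)/K$ on trees with $\ell$ leaves?

- Consider a path with proportional delays, individual delay bounds and no capacities. Theorems 1 and 2 place the worst loss between the orders $1/K^2$ and $1/K$. Which order is correct, and is this variant NP-hard?

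- The example of Section 1.2 does not refute the conjecture of [4] for $K=2$. Does it hold in that case?
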